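\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\allowdisplaybreaks

\title{Dimension-free asymptotics for testing normality\\ with the Gaussian kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum mean discrepancy test of normality in a Hilbert space, with the Gaussian kernel and with estimated mean and covariance.
Makigusa and Naito found its limit laws under fixed and local alternatives when the covariance is fixed.
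We prove a finite-sample expansion of the statistic under general non-Gaussian distributions.
Its constants depend only on a moment bound, and no relation between dimension and sample size is needed.
It follows that the known limit under the null hypothesis and local alternatives is valid exactly under an explicit condition on the covariance, which is $d^2=o(n)$ for isotropic data.
After an explicit correction of the statistic, the same law holds uniformly over all dimensions and covariance spectra.
This gives a test with asymptotically exact level in every dimension.
We also show that the size of the plug-in chi-squared approximation can tend to $0$ or to $1$, and derive a power formula that explains an anomaly in published simulations.
\end{abstract}

\section{Introduction}
Given independent observations $Y_1,\dots,Y_n$ from a distribution $P$ on a separable Hilbert space, we wish to test $H_0$: $P$ is Gaussian, with mean and covariance unspecified.
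In a Euclidean space of fixed dimension, tests based on the empirical characteristic function are well understood.
Henze and Wagner \cite{HW} treated the null hypothesis and contiguous alternatives, Baringhaus, Ebner and Henze \cite{BEH} treated fixed alternatives, and Ebner et al.\ \cite{Ebner} recently determined the spectrum of the null limit.
These tests invert the sample covariance matrix, so they need more observations than dimensions.
Tests designed for high dimension use kurtosis \cite{YH}, nearest neighbours \cite{CX} or radial concentration \cite{BL}.

Kellner and Celisse \cite{KC} proposed the squared maximum mean discrepancy (MMD) $\widehat\Delta^2$ between the empirical distribution and the fitted Gaussian, which is defined in every dimension.
Makigusa and Naito \cite{MN} proved that $\widehat\Delta^2$ is asymptotically normal under a fixed alternative.
They also proved that, under the mixtures $(1-n^{-1/2})N(m_0,\Sigma_0)+n^{-1/2}Q$, the statistic $n\widehat\Delta^2$ converges to a weighted sum of noncentral chi-squared variables.
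Henze and Jim\'enez-Gamero \cite{HJ} obtained null and nonnull limits and bootstrap consistency for a statistic of the same type; see \cite{WN} for the connection.
Parametric models are treated in \cite{Key,BFM}.
In all of these theorems the space and the covariance stay fixed as $n\to\infty$.

The test is intended, however, for data whose dimension $d$ is comparable to $n$ or larger.
High-dimensional theory exists for the two-sample MMD \cite{YZ,GS} and for U-statistics of degree two \cite{Huang}, but $\widehat\Delta^2$ is not a U-statistic.
Linearizing in the estimated parameters leaves an error for which the usual bound is $O_p(n^{-1/2})$.
For isotropic data and the usual bandwidth, the null limit has standard deviation of order only $d^{-3/2}$, and the error need not be negligible.

We identify the part of this error that matters. For the Gaussian kernel we obtain the following.
\begin{itemize}
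\item A single finite-sample expansion covers the null hypothesis, local alternatives and distant alternatives, uniformly in the dimension (Theorem \ref{T1}).
\item For $n\widehat\Delta^2$, the limit law of \cite{MN} has to be recentred and convolved with a normal law. For a corrected statistic $S_n$ it holds, after centring, in every dimension. In both cases the Kolmogorov error is $O(n^{-1/14})$ (Theorem \ref{T2}).
\item A necessary and sufficient condition is given for the unmodified limit law (Corollary \ref{C1}).
\end{itemize}
We assume that the scale parameter of the kernel is nonrandom and at most of order $1/\tr\Sigma_0$, and we require moments of order $80$, a number we have not tried to reduce.
For one fixed distribution, \cite{MN} needs only four moments and allows other kernels.

Several tools are borrowed.
Expansion of a kernel around the typical value of the Gram matrix appears in \cite{ElK,YZ}.
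Averaging over rotations of a Gaussian sample underlies rotation tests \cite{Langsrud}.
The passage from U-statistics to Gaussian quadratic forms follows \cite{MOO,Huang}.
The new step is to show that, after two explicit terms are removed, the plug-in statistic vanishes to third order in the Gram matrix, and that this order is inherited by every term of its Hoeffding expansion.

Section \ref{s2} defines the statistics, and Section \ref{s3} states the main results.
Section \ref{s4} deals with critical values and power.
Section \ref{s5} concludes, and Section \ref{s6} contains the proofs.

\section{Setting and the corrected MMD test}\label{s2}
Let $n\ge3$, and let $P$ have mean $m_0$ and covariance operator $\Sigma_0\ne0$ on a separable real Hilbert space $\mathcal H$.
We use the kernel $\exp(-\sigma\|x-y\|^2)$.
All our statistics are translation invariant.
After replacing $Y_i$ by $\sqrt{2\sigma}(Y_i-m_0)$, we may therefore assume
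\[
k(x,y)=\exp(-\|x-y\|^2/2),\qquad \E Y_1=0,\qquad \mathrm{Cov}(Y_1)=\Sigma=2\sigma\Sigma_0 .
\]
Write $N=N(0,\Sigma)$, and let $\mu$ denote the mean embedding into the reproducing kernel Hilbert space $H(k)$.
With $\widehat m$ and $\widehat\Sigma$ the sample mean and covariance (divisor $n$), put
\[
\Delta^2=\|\mu(P)-\mu(N)\|^2_{H(k)},\qquad
T_n=n\widehat\Delta^2=n\Big\|\frac1n\sum_{i=1}^nk(\cdot,Y_i)-\mu(N(\widehat m,\widehat\Sigma))\Big\|_{H(k)}^2 .
\]

Let $G=(\langle Y_i,Y_l\rangle)_{i,l\le n}$ and $\Pi=I_n-n^{-1}\mathbf 1\mathbf 1^T$. Define
\[
\widehat\tau=\frac{\tr(\Pi G\Pi)}{n-1},\qquad D=\Pi G\Pi-\widehat\tau\,\Pi,\qquad
\widehat\kappa=\frac1n\sum_{i=1}^nD_{ii}^2-\frac{2(n-1)}{n^2(n+1)}\tr D^2 ,
\]
and, for $v\ge0$,
\[
w_n(v)=\Big(1+\frac vn\Big)^{-(n-1)/2}\exp\Big\{-\frac{(n-1)v}{2(n+v)}\Big\},\qquad
\beta_n(v)=\frac n4\Big\{e^{-v}-\Big(1+\frac vn\Big)^{-4}w_n(v)\Big\}.
\]
Let $B_n$ be the average of $T_n$ over the rotated samples $(\sum_lO_{il}Y_l)_{i\le n}$, where $O$ has the Haar distribution on the orthogonal matrices with $O\mathbf 1=\mathbf 1$.
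Lemma \ref{L1} expresses $B_n$ as a one-dimensional integral that involves only the eigenvalues of $\widehat\Sigma$.
The corrected statistic is
\begin{equation}\label{Sn}
S_n=T_n-B_n-\beta_n(\widehat\tau)\,\widehat\kappa .
\end{equation}

\section{Asymptotics}\label{s3}
\subsection{Preliminaries}
Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, or of a function of independent observations. Set
\[
\tau=\tr\Sigma,\qquad r=(\tr\Sigma^2)^{1/2},\qquad
\rho=\rho(P)=\|\langle Y_1,Y_2\rangle\|_{40}+\big\|\,\|Y_1\|^2-\tau\big\|_{40}.
\]
For $K\ge1$, let $\mathcal P_K$ be the class of all centred distributions, on any $\mathcal H$, with $0<\tau\le K$ and $\rho\le K$.
Always $r\le\rho$.
By the moment inequality for quadratic forms \cite{Whittle}, $\rho/r$ is bounded for linear images of independent standardized variables with bounded $80$th moments, and in particular for Gaussian laws.
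If $\Sigma_0=I_d$ and $\sigma=\tau/(2d)$, then $r=\tau/\sqrt d$.

Throughout, $C$ denotes a constant that depends only on $K$, and $O_2(x)$ denotes a random variable with $L^2$ norm at most $Cx$.
The Kolmogorov distance is $\dK$.

Let $(e_j)$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\omega_j$.
Let $t=(t_j)$ be standard normal variables, independent of each other and of the data, and put
\[
t(x)=\sum_jt_j\langle x,e_j\rangle,\qquad V=\sum_j\omega_jt_j^2 .
\]
Given $t$, the variables $t(Y_i)$ are i.i.d.\ with mean $0$ and variance $V$.
The map $k(\cdot,x)\mapsto e^{\ii t(x)}$ embeds $H(k)$ isometrically in the space of square integrable functions of $t$, with inner product $\langle u,w\rangle=\mathrm{Re}\,\E_t\,u\overline w$.
In this space define
\begin{gather*}
\ell(x)=\ii t(x)-\tfrac12\{t(x)^2-V\},\qquad f(x)=e^{\ii t(x)}-e^{-V/2}\{1+\ell(x)\},\\
g(x,y)=-e^{-V/2}\{\ell(x)\ell(y)+t(x)t(y)\},\qquad \eta=\eta(P)=\E f(Y_1).
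\end{gather*}
Here $f$ is the influence function used in \cite{MN}, and $\|\eta\|^2=\Delta^2$.
Put $h(x,y)=\langle f(x),f(y)\rangle$ and
\begin{align*}
\psi_0(x)&=\tfrac12\tau^2e^{-\tau}(\|x\|^2-\tau),\\
\psi_1(x)&=2\langle\eta,f(x)-\eta\rangle,\\
\psi_2(x,y)&=2\langle f(x)-\eta,f(y)-\eta\rangle+2\langle\eta,g(x,y)\rangle .
\end{align*}
The kernel $\psi_2$ is \emph{canonical}: it is symmetric and has mean zero in each argument.
We also use
\[
\nu_n=\E_NT_n,\qquad \kappa=\Var\|Y_1\|^2-2r^2,\qquad \beta(v)=\tfrac3{16}v(4-v)e^{-v}.
\]
The parameter $\kappa$ is a multivariate excess kurtosis of the kind used in \cite{YH}.

Finally, let $u$ be centred and $\psi$ canonical, both square integrable.
Take an orthonormal basis $(\Psi_j)$ of $L^2(P)$ consisting of eigenfunctions of $\psi$, with eigenvalues $\lambda_j$ (possibly zero), and independent standard normal variables $Z_j$. Define
\[
\W(u,\psi)=\sum_j\Big\{\E[u\Psi_j]Z_j+\frac{\lambda_j}2(Z_j^2-1)\Big\},\qquad
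\sd(u,\psi)=\big(\|u\|_2^2+\tfrac12\|\psi\|_2^2\big)^{1/2}.
\]
The second quantity is the standard deviation of the first.

\subsection{Nonnull distribution in arbitrary dimension}
\begin{Thm}\label{T1}
The following hold for every $P\in\mathcal P_K$ and every $n\ge3$.

(i) With $\delta_n=\E S_n-n\Delta^2$,
\begin{equation}\label{main}
S_n=n\Delta^2+\delta_n+\sum_{i}\psi_1(Y_i)+\frac1n\sum_{i<l}\psi_2(Y_i,Y_l)+O_2\Big(\frac{\rho^3}{\sqrt n}\Big).
\end{equation}
Moreover, $\Delta^2+|\delta_n|+\|\psi_2\|_4\le C\rho^3$ and $\|\psi_1\|_4\le C\Delta\rho^{3/2}$.
If $P$ is Gaussian, then $\delta_n=0$.

(ii) The uncorrected statistic satisfies
\begin{equation}\label{raw}
T_n=S_n+\nu_n+\beta(\tau)\kappa+\frac1n\sum_i\psi_0(Y_i)+O_2\Big(\frac{\rho^2}{\sqrt n}+\frac\rho n\Big).
\end{equation}

(iii) Put $u_n=\sqrt n\,\psi_1$ and $u_n'=u_n+\psi_0/\sqrt n$. Whenever the denominators are positive,
\begin{align*}
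\dK\big(S_n-n\Delta^2-\delta_n,\ \W(u_n,\psi_2)\big)
&\le \frac C{n^{1/14}}\Big\{\frac{\|u_n\|_4+\rho^3}{\sd(u_n,\psi_2)}\Big\}^{3/7},\\
\dK\big(T_n-n\Delta^2-\delta_n-\nu_n-\beta(\tau)\kappa,\ \W(u_n',\psi_2)\big)
&\le \frac C{n^{1/14}}\Big\{\frac{\|u_n'\|_4+\rho^3+\rho/\sqrt n}{\sd(u_n',\psi_2)}\Big\}^{3/7}.
\end{align*}
\end{Thm}

\begin{Rem}
For fixed $P$, parts (i) and (ii) give $\sqrt n(\widehat\Delta^2-\Delta^2)\to N(0,\|\psi_1\|_2^2)$ in distribution, which is the conclusion of \cite[Theorem 1]{MN}.
The ratios in (iii) then stay bounded unless $\psi_1$ and $\psi_2$ both vanish.
Uniformity in the dimension comes from the factor $\rho^3$ in the remainder of \eqref{main}.
For Gaussian $P$ we have $\|\psi_2\|_2\ge\rho^3/C$ by \eqref{lower} below.
Thus the remainder is smaller than the leading term by a factor $n^{-1/2}$, however small $\rho$ is.
\end{Rem}

\begin{Rem}
The kernel $\exp(-\|L(x-y)\|^2/2)$, with $L$ a bounded operator, is covered by applying $L$ to the data.
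This includes the statistic of \cite{HJ} with a centred Gaussian weight measure.
\end{Rem}

\subsection{Distribution under local alternatives}
For the local alternatives of \cite{MN}, no nondegeneracy ratio is needed.
Let $Q$ have mean $0$ and covariance $\Sigma$.
Let $\G$ be a centred Gaussian element with the covariance of $f(X)$, $X\sim N$, and put
\[
W_c=\|\G+c\,\eta(Q)\|^2 .
\]
Then $W_0$ is the weighted chi-squared null limit, and $W_1$ is the limit in \cite[Theorem 2]{MN}.

\begin{Thm}\label{T2}
Suppose that $0<\tau\le K$, $\rho(Q)\le Kr$ and $0\le c\le\min(K,\sqrt n)$. Let
\[
P=(1-c/\sqrt n)\,N+(c/\sqrt n)\,Q .
\]
Then $r^6/C\le\Var W_c\le Cr^6$ and
\begin{equation}\label{locS}
\dK(S_n,\ W_c-\E W_0)\le Cn^{-1/14}.
\end{equation}
If also $\tau\ge1/K$, then, with $Z_0$ standard normal and independent of $W_c$,
\begin{equation}\label{locT}
\dK\Big(T_n-\nu_n,\ W_c-\E W_0+\frac{\tau^2e^{-\tau}r}{\sqrt{2n}}Z_0\Big)\le Cn^{-1/14}.
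\end{equation}
\end{Thm}

Taking $c=0$ gives the null distributions, with no assumption on $\Sigma$ beyond the bounds on its trace.
We can now say exactly when the classical limit applies.

\begin{Cor}\label{C1}
Let $\mathcal H,\Sigma,Q$ and $c$ depend on $n$ in any way, subject to the conditions for \eqref{locT} with $K$ fixed. Then
\[
\dK(T_n,W_c)\to0\quad\Longleftrightarrow\quad n(\tr\Sigma^2)^2\to\infty .
\]
For $\Sigma_0=I_d$ the condition is $d^2/n\to0$.
\end{Cor}

\section{Practical aspects}\label{s4}
Fix a level $\alpha\in(0,1)$.

\subsection{Approximation of the distribution}
Let $\widehat E$ and $\widehat V$ be the mean and variance of $W_0$, computed with $\widehat\Sigma$ in place of $\Sigma$.
The procedure recommended in \cite{MN} compares $T_n$ with the upper $\alpha$-point of the scaled chi-squared law that has these two moments.

\begin{Prop}\label{P1}
Assume $H_0$, $\tau\to\tau_0\in(0,\infty)$ and $nr^3\to0$. Then, in probability,
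\[
n(T_n-\widehat E)\to\tfrac1{16}\tau_0^3(7\tau_0-16)e^{-\tau_0},\qquad n\widehat V^{1/2}\to0 .
\]
Hence the size of that procedure tends to $0$ if $\tau_0<16/7$, and to $1$ if $\tau_0>16/7$.
\end{Prop}

For $\Sigma_0=I_d$ this applies whenever $n=o(d^{3/2})$.

By \eqref{locS}, the null law of $S_m$ is nearly the same for all large $m$, whatever the dimension.
This makes subsampling \cite{PR} available.
Choose $3\le m\le n/4$ with $m\to\infty$ and $n/m\to\infty$.
Compute $S_m$, with the same kernel, on each of $\lfloor n/m\rfloor$ disjoint blocks of the sample.
Let $\widehat q$ be the empirical $(1-\alpha)$-quantile of these values, and reject $H_0$ if $S_n>\widehat q$.

\begin{Prop}\label{P2}
(i) Let $q_\alpha$ be the upper $\alpha$-point of $W_0$. Uniformly under the conditions for \eqref{locS},
\[
\PP(S_n>\widehat q)-\PP(W_c>q_\alpha)\to0 .
\]
In particular, the size tends to $\alpha$ uniformly over all Gaussian laws with $0<\tau\le K$, on all spaces $\mathcal H$.

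(ii) For every $P\in\mathcal P_K$ with $\Delta>0$, we have $\PP(S_n\le\widehat q)\le C\rho^3/(\alpha n\Delta^2)$.
\end{Prop}

\subsection{Power against independent coordinates}
\begin{Prop}\label{P3}
Let the unscaled observations have $d$ i.i.d.\ coordinates from a fixed law with mean $0$, variance $1$, skewness $\gamma_3$, excess kurtosis $\gamma_4>-2$ and finite $80$th moment.
Let $\sigma=\tau/(2d)$ with $\tau$ fixed, and let $d\to\infty$.

(i) Suppose that $n/d\to c\in(0,\infty)$. The test that compares $T_n$ with its exact upper $\alpha$-point under $N(0,I_d)$ has limiting power
\begin{equation}\label{power}
\Phi\left(\frac{\sqrt{2c}\,\big\{c\big(\frac5{12}\gamma_3^2+\frac{\tau}{64}\gamma_4^2\big)+\frac3{16}(4-\tau)\gamma_4\big\}-z_\alpha}{\sqrt{1+\gamma_4/2}}\right),
\end{equation}
where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.

(ii) If $(\gamma_3,\gamma_4)\ne(0,0)$ and $d=o(n^2)$, the power of the test $S_n>\widehat q$ tends to $1$.
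\end{Prop}

In the simulations of \cite[Section 4.4]{MN}, the power against uniform coordinates fell below the significance level for two of three bandwidths.
The bandwidth that was best against uniform coordinates was also the worst against exponential ones.
Formula \eqref{power} accounts for both facts: its denominator is small for uniform data, and the term $(4-\tau)\gamma_4$ changes sign at $\tau=4$.
The table evaluates \eqref{power} at $n=d=300$, $\tau=2\sigma d$ and $\alpha=0.05$, next to the simulated values reported in \cite{MN}.
\begin{center}
\begin{tabular}{cc|cc|cc}
\hline
&&\multicolumn{2}{c|}{Uniform}&\multicolumn{2}{c}{Exponential}\\
$\sigma$&$\tau$&\eqref{power}&simulated&\eqref{power}&simulated\\ \hline
$d^{-3/4}$&8.32&0.497&0.420&0.590&0.581\\
$d^{-7/8}$&4.08&0.009&0.009&0.972&0.931\\
$d^{-1}$&2&0.000&0&0.997&0.988\\ \hline
\end{tabular}
\end{center}

\section{Conclusion}\label{s5}
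In high dimension, $n\widehat\Delta^2$ contains two terms that do not affect the shape of its classical limit.
One is a function of the spectrum of $\widehat\Sigma$, and the other is a multiple of a sample kurtosis.
Once both are removed, the weighted chi-squared law holds under the null hypothesis and under local alternatives in every dimension, and subsampling gives valid critical values.
We do not claim that the exponent $1/14$ is optimal.
Data-dependent bandwidths, and bandwidths with $\sigma\tr\Sigma_0\to\infty$, are not covered.

\section{Proof}\label{s6}
\subsection{Lemmas for Theorem \ref{T1}}
For $\xi\in\mathbb R^n$, put
\[
\zeta(x)=(\cos x,\sin x,x,x^2),\qquad \bar\zeta=\frac1n\sum_i\zeta(\xi_i),\qquad v(\xi)=\bar\zeta_4-\bar\zeta_3^2 .
\]
The vector $\bar\zeta$ lies in the convex set $\mathcal D=\{z\in\mathbb R^4:|z_1|,|z_2|\le1,\ z_3^2\le z_4\}$.
For a function $F$ on $\mathbb R^4$ and a nonnegative definite $n\times n$ matrix $\Gamma$, let
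\[
\Theta_n^F(\Gamma)=\E_\xi F(\bar\zeta),\qquad \xi\sim N(0,\Gamma).
\]
Given the data, $(t(Y_i))_{i\le n}$ has law $N(0,G)$. Therefore
\begin{equation}\label{repr}
T_n=n\Theta_n^{F_0}(G),\qquad F_0(z)=\big|z_1+\ii z_2-e^{\ii z_3-(z_4-z_3^2)/2}\big|^2 .
\end{equation}
We regard $T_n$, $B_n$, $\widehat\tau$ and $\widehat\kappa$ as functions of $G$.
Let $a_n(v)$ be the value of $T_n$ at $G=vI_n$, and put
\[
a(v)=1-e^{-v}(1+v+v^2/2).
\]
Let $\Omega_p(x)=\E\cos(\sqrt x\,U_1)$, where $U$ is uniform on the unit sphere of $\mathbb R^p$, and put
\begin{equation}\label{bn}
b_n(v)=1+(n-1)\Omega_{n-1}(2nv)-2ne^{-v/2}\Omega_{n-1}((n-1)v)+ne^{-v}.
\end{equation}

\begin{lemm}\label{L1}
We have $B_n=\Theta_n^{F_n}(G)$ with $F_n(z)=b_n(z_4-z_3^2)$.
Equivalently, $B_n=\E_Zb_n(\sum_j\widehat\omega_jZ_j^2)$, where $\widehat\omega_j$ are the eigenvalues of $\widehat\Sigma$.
For $v\ge0$,
\begin{align*}
|b_n^{(j)}(v)|&\le C(1+v)^2&&(0\le j\le9),\\
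|a_n^{(j)}(v)-a^{(j)}(v)|+|\beta_n^{(j)}(v)-\beta^{(j)}(v)|&\le C(1+v)^4/n&&(j=0,1).
\end{align*}
\end{lemm}

\begin{lemm}\label{L2}
The Taylor polynomial of degree one of $B_n$ at $G=\tau I_n$ is $a_n(\tau)+a_n'(\tau)(\widehat\tau-\tau)$.
The Taylor polynomial of degree two of $T_n-B_n$ at that point is $\beta_n(\tau)\widehat\kappa$.
For Gaussian $P$, we have $\E B_n=\nu_n$ and $\E S_n=0$.
\end{lemm}

The next lemma is the main estimate.

\begin{lemm}\label{L3}
Let $P\in\mathcal P_K$ and $j\in\{2,3\}$.
Let $F$ be smooth, with all derivatives of order at most $9$ bounded by $M(1+z_4)^7$ on $\mathcal D$.
Let $R^F_{n,j}$ be $\Theta_n^F(G)$ minus its Taylor polynomial of degree $j-1$ at $\tau I_n$.
There are a number $\theta$, a centred function $\phi_1$ and a canonical kernel $\phi_2$, none depending on $n$, and numbers $\theta_n$, such that for all $n$
\begin{gather*}
nR_{n,j}^F=n\theta+\theta_n+\sum_i\phi_1(Y_i)+\frac1n\sum_{i<l}\phi_2(Y_i,Y_l)+O_2\Big(\frac{M\rho^j}{\sqrt n}\Big),\\
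|\theta|+|\theta_n|+\|\phi_1\|_4+\|\phi_2\|_4\le CM\rho^j .
\end{gather*}
In particular, $R_{n,j}^F=\theta+O_2(M\rho^j/\sqrt n)$.
\end{lemm}

On $\mathcal D$ we have $|z_3|\le\sqrt{z_4}$ and $0\le z_4-z_3^2\le z_4$.
By Lemma \ref{L1}, the functions $F_0$ and $F_n$ therefore satisfy the hypothesis of Lemma \ref{L3} with an absolute constant $M$.

We shall use the Carbery--Wright inequality \cite{CW} in the following form.
If $W$ is a nonconstant polynomial of degree at most two in Gaussian variables, or a nonconstant $L^2$ limit of such polynomials, then
\begin{equation}\label{CW}
\PP(|W-y|\le x\|W-y\|_2)\le C\sqrt x\qquad(x>0,\ y\in\mathbb R),
\end{equation}
with an absolute constant.
The last lemma is a variant of \cite[Theorem 2]{Huang}.

\begin{lemm}\label{L4}
Let $u$ be centred and $\psi$ canonical, with $\sd(u,\psi)>0$.
Put $U=n^{-1/2}\sum_iu(Y_i)+n^{-1}\sum_{i<l}\psi(Y_i,Y_l)$.
For every random variable $R$,
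\[
\dK(U+R,\W(u,\psi))\le\frac C{n^{1/14}}\Big\{\frac{\|u\|_4+\|\psi\|_4}{\sd(u,\psi)}\Big\}^{3/7}+C\Big\{\frac{\|R\|_2}{\sd(u,\psi)}\Big\}^{2/5}.
\]
\end{lemm}

\subsection{Proof of Theorem \ref{T1}}
Put $A=G-\tau I_n$. Every entry of $A$ is centred and has $L^{40}$ norm at most $\rho$.

\medskip\noindent\emph{Step 1: proof of (ii).}
We have
\[
\widehat\tau-\tau=\frac1n\sum_iA_{ii}-\frac1{n(n-1)}\sum_{i\ne l}A_{il},\qquad D=\Pi A\Pi-(\widehat\tau-\tau)\Pi .
\]
Given $Y_i$, the entries $A_{il}$ with $l\ne i$ are independent and centred.
By the Marcinkiewicz--Zygmund inequality, the row means of $A$ and the difference $\widehat\tau-\tau$ have $L^{40}$ norm at most $C\rho/\sqrt n$.
The same then holds for each $D_{il}-A_{il}$.
Hence $\|\widehat\kappa\|_{20}\le C\rho^2$ and
\[
\widehat\kappa=\frac1n\sum_iA_{ii}^2-\frac2{n(n-1)}\sum_{i\ne l}A_{il}^2+O_2(\rho^2/\sqrt n)=\kappa+O_2(\rho^2/\sqrt n).
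\]
Lemma \ref{L1} and H\"older's inequality now give
\begin{equation}\label{kap}
\beta_n(\widehat\tau)\widehat\kappa=\beta_n(\tau)\widehat\kappa+O_2(\rho^3/\sqrt n)=\beta(\tau)\kappa+O_2(\rho^2/\sqrt n).
\end{equation}

By Lemma \ref{L2}, and Lemma \ref{L3} with $j=2$,
\[
B_n=a_n(\tau)+\theta+a_n'(\tau)(\widehat\tau-\tau)+O_2(\rho^2/\sqrt n).
\]
To identify $\theta$, keep the function $F_n$ fixed and let the sample size $n'$ in Lemma \ref{L3} tend to infinity.
The linear Taylor term has mean zero.
The law of large numbers, applied given $t$, and uniform integrability yield
\[
\theta=\lim_{n'\to\infty}\big\{\E\Theta_{n'}^{F_n}(G)-\Theta_{n'}^{F_n}(\tau I_{n'})\big\}=\E b_n(V)-b_n(\tau).
\]
Thus $\theta$ is the same for $P$ and for $N$.
Since $\rho(N)\le Cr\le C\rho$, taking expectations under $N$ gives $\nu_n=a_n(\tau)+\theta+O(\rho^2/\sqrt n)$.
Next, $a_n'(\tau)=\tau^2e^{-\tau}/2+O(1/n)$.
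The off-diagonal part of $\widehat\tau-\tau$ is $O_2(\rho/n)$, because the $A_{il}$ with $i<l$ are uncorrelated.
Therefore
\[
B_n=\nu_n+\frac1n\sum_i\psi_0(Y_i)+O_2(\rho^2/\sqrt n+\rho/n).
\]
Together with \eqref{kap}, this proves \eqref{raw}.
Under $N$ and given $t$, the $t(Y_i)$ are i.i.d.\ $N(0,V)$. So we also have
\begin{equation}\label{nu}
\nu_n=\E a_n(V)=\E a(V)+O(1/n).
\end{equation}

\medskip\noindent\emph{Step 2: expansion of $S_n$.}
By Lemma \ref{L2} and the first equality in \eqref{kap},
\[
S_n=nR_{n,3}^{F_0}-R_{n,3}^{F_n}+O_2(\rho^3/\sqrt n).
\]
Apply Lemma \ref{L3} to both remainders. We obtain
\begin{equation}\label{abstract}
S_n=n\theta+\theta_n'+\sum_i\phi_1(Y_i)+\frac1n\sum_{i<l}\phi_2(Y_i,Y_l)+O_2(\rho^3/\sqrt n),
\end{equation}
where $\theta,\phi_1,\phi_2$ now belong to $F_0$ and do not depend on $n$.
Moreover, $|\theta|+|\theta_n'|+\|\phi_2\|_4\le C\rho^3$.

\medskip\noindent\emph{Step 3: identification of the coefficients.}
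Since the coefficients do not depend on $n$, they can be read off from a cruder expansion with $P$ fixed.
Take $\xi_i=t(Y_i)$ and $z^0=\E[\zeta(\xi_1)\mid t]$.
Consider the complex function inside the modulus in \eqref{repr}.
At $z^0$ it has the value $\eta$.
Its derivative in the direction $\zeta(t(x))-z^0$ is $f(x)-\eta$, and its second derivative in two such directions is $g(x,y)$.
Expanding $F_0(\bar\zeta)$ to second order at $z^0$ and integrating over $t$ gives
\[
T_n=n\Delta^2+\sum_i\psi_1(Y_i)+\frac1{2n}\sum_{i,l}\psi_2(Y_i,Y_l)+O_2(n^{-1/2}).
\]
The diagonal terms contribute a constant plus $O_2(n^{-1/2})$.
By \eqref{raw} and \eqref{nu}, $T_n-S_n$ is a bounded sequence of constants plus $O_2(n^{-1/2})$.
Subtract \eqref{abstract} and take means and variances.
We find that $n(\theta-\Delta^2)$ is bounded, and that
\[
n\|\phi_1-\psi_1\|_2^2+\frac{n-1}{2n}\|\phi_2-\psi_2\|_2^2\to0 .
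\]
Hence $\theta=\Delta^2$, $\phi_1=\psi_1$ and $\phi_2=\psi_2$.
Taking expectations in \eqref{abstract} gives $\delta_n=\theta_n'+O(\rho^3/\sqrt n)$.
With Lemma \ref{L2}, this proves all of (i) except the bound on $\psi_1$.

\medskip\noindent\emph{Step 4: mixtures, and the bound on $\psi_1$.}
Let $Q\in\mathcal P_K$ have covariance $\Sigma$.
In this step write $\eta=\eta(Q)$, $\rho=\rho(Q)$ and $P_\epsilon=(1-\epsilon)N+\epsilon Q$ for $0\le\epsilon\le1$.
For independent $X\sim N$ and $Y,Y'\sim Q$, Jensen's inequality gives
\[
\|\langle X,Y\rangle\|_{40}\le C\|\langle Y,\Sigma Y\rangle^{1/2}\|_{40}\le C\|\langle Y,Y'\rangle\|_{40}.
\]
Thus $\rho(P_\epsilon)\le C\rho$.
The functions $f$ and $g$ are the same for all $P_\epsilon$, and $\eta(P_\epsilon)=\epsilon\eta$.
So the kernels of $P_\epsilon$ are
\[
\psi_1^\epsilon(x)=2\epsilon\langle\eta,f(x)-\epsilon\eta\rangle,\qquad
\psi_2^\epsilon(x,y)=2\langle f(x)-\epsilon\eta,f(y)-\epsilon\eta\rangle+2\epsilon\langle\eta,g(x,y)\rangle .
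\]
The second is a quadratic polynomial in $\epsilon$ with constant term $2h$.
For $\epsilon\in\{1/4,1/2,3/4\}$ we have $P_{1/2}\le2P_\epsilon$, so Step 3 bounds its norm in $L^4(P_{1/2}^{\otimes2})$ by $C\rho^3$.
By Lagrange interpolation, each coefficient of the polynomial obeys such a bound. Hence
\begin{equation}\label{M1}
\|h\|_{L^4(P_{1/2}^{\otimes2})}\le C\rho^3,\qquad \|\psi_2^\epsilon-2h\|_{L^4(P_{1/2}^{\otimes2})}\le C\epsilon\rho^3 .
\end{equation}
With expectations under $P_{1/2}$,
\begin{equation}\label{M2}
\E\langle\eta,f(Y_1)\rangle^4=\langle\eta^{\otimes4},\E f(Y_1)^{\otimes4}\rangle
\le\|\eta\|^4\{\E h(Y_1,Y_2)^4\}^{1/2}\le C\|\eta\|^4\rho^6 .
\end{equation}
Take $Q=P$ and use $P\le2P_{1/2}$. This gives $\|\psi_1\|_4\le C\Delta\rho^{3/2}$.

\medskip\noindent\emph{Step 5: proof of (iii).}
Since $2\rho^2n^{-1/4}\le\rho^3+\rho/\sqrt n$, we have
\begin{equation}\label{amgm}
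(\rho^3+\rho^2)/\sqrt n+\rho/n\le Cn^{-1/4}(\rho^3+\rho/\sqrt n).
\end{equation}
Let $\Lambda$ be either of the ratios in braces in (iii). By (i), $\Lambda\ge1/C$.
Lemma \ref{L4} bounds the corresponding distance by $C\Lambda^{3/7}n^{-1/14}+C\Lambda^{2/5}n^{-1/10}$.
The first term dominates. \qed

\subsection{Proof of Theorem \ref{T2}}
We keep the notation of Step 4 and put $\epsilon=c/\sqrt n$.
Here $\rho\le Kr\le K^2$.

\medskip\noindent\emph{A lower bound for the variance.}
Let $X\sim N$.
Given $t$, the function $f(X)$ is the sum of the terms of degree at least three in the Hermite expansion of $e^{\ii t(X)}$.
It is therefore orthogonal to all polynomials in $X$ of degree at most two.
Let $t'$ be an independent copy of $t$, define $V'$ accordingly, and put $w=\sum_j\omega_jt_jt_j'$.
Orthogonality of the Hermite polynomials gives the covariance formula of \cite{HW,HJ}:
\[
\E_X\big[f(X)(t)\,\overline{f(X)(t')}\big]=e^{-(V+V')/2}\sum_{p\ge3}\frac{w^p}{p!}.
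\]
The same computation with $t'=t$ gives $\E W_0=\E a(V)$.
The expectation $\E_tf(x)\overline{f(y)}$ is real, by the symmetry $t\mapsto-t$. Hence
\[
\|h\|_{L^2(N^{\otimes2})}^2=\E\big[e^{-V-V'}(e^w-1-w-w^2/2)^2\big].
\]
The variable $w$ is symmetric, with $\E w^2=r^2$ and $\E w^4\le9r^4$.
The Paley--Zygmund inequality gives $\PP(w>r/2)\ge1/32$, and Markov's inequality gives $\PP(V+V'>128K)\le1/64$. It follows that
\begin{equation}\label{lower}
\|h\|_{L^2(N^{\otimes2})}\ge r^3/C .
\end{equation}

Let $(\Psi_j)$ be an eigenbasis of $h$ in $L^2(N)$.
We may take $\G=\sum_jZ_j\E[f(X)\Psi_j(X)]$.
Then, with $\W$ formed under $N$,
\begin{equation}\label{Wc}
W_c-\E W_0=c^2\|\eta\|^2+\W(u,2h),\qquad u(x)=2c\langle\eta,f(x)\rangle .
\end{equation}
By \eqref{M1}, \eqref{M2} and $\|\eta\|^2\le Cr^3$, we have $\|u\|_4+\|h\|_4\le Cr^3$.
This and \eqref{lower} give the bounds on $\Var W_c$.

\medskip\noindent\emph{The bias.}
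Let $\delta(x)=\E_{P_x}S_n-nx^2\|\eta\|^2$.
This is a polynomial in $x$, and $\delta(0)=0$.
Fix $0<x<1$, and let $R$ be the remainder in \eqref{main} under $P_x$.
It is centred and symmetric in the sample.
So $\chi(y)=\E[R\mid Y_1=y]$ satisfies $n\|\chi\|_2^2\le\|R\|_2^2\le Cr^6/n$.
Since $\int\psi_1^x\,d(Q-N)=2x\|\eta\|^2$,
\[
\delta'(x)=n\int\E_{P_x}[S_n\mid Y_1=y]\,d(Q-N)(y)-2nx\|\eta\|^2=n\int\chi\,d(Q-N).
\]
Now $Q\le P_x/x$ and $N\le P_x/(1-x)$, so $|\delta'(x)|\le Cr^3\{x^{-1/2}+(1-x)^{-1/2}\}$.
Integration gives $|\delta(\epsilon)|\le C\sqrt\epsilon\,r^3$.

\medskip\noindent\emph{Coupling.}
Take i.i.d.\ pairs $(X_i,Y_i)$ with $X_i\sim N$ as follows.
Independently of $X_i$, with probability $\epsilon$ we let $Y_i$ be a fresh draw from $Q$, and otherwise we put $Y_i=X_i$.
By \eqref{M1} and \eqref{M2},
\[
\|\psi_1^\epsilon(Y_1)-n^{-1/2}u(X_1)\|_2\le C\epsilon^{3/2}r^3,\qquad
\|\psi_2^\epsilon(Y_1,Y_2)-2h(X_1,X_2)\|_2\le C\sqrt\epsilon\,r^3 .
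\]
As functions of the pairs, the first difference is centred and the second is canonical.
Hence \eqref{main} becomes
\begin{equation}\label{coupled}
S_n=c^2\|\eta\|^2+\frac1{\sqrt n}\sum_iu(X_i)+\frac1n\sum_{i<l}2h(X_i,X_l)+O_2(r^3n^{-1/4}).
\end{equation}
Lemma \ref{L4}, \eqref{lower} and \eqref{Wc} give \eqref{locS}.

For \eqref{locT}, note that $\kappa(P_\epsilon)=\epsilon\kappa(Q)=O(r^2/\sqrt n)$ and
\[
\frac1n\sum_i\{\psi_0(Y_i)-\psi_0(X_i)\}=O_2\big(r\sqrt{\epsilon/n}\big).
\]
By \eqref{raw} and \eqref{amgm}, $T_n-\nu_n$ has the expansion \eqref{coupled}, with $u+\psi_0/\sqrt n$ in place of $u$ and with remainder $O_2(n^{-1/4}(r^3+r/\sqrt n))$.
Under $N$, the quadratic function $\psi_0$ is orthogonal to $f$.
Also $\|\psi_0\|_2=\tau^2e^{-\tau}r/\sqrt2\ge r/C$ and $\|\psi_0\|_4\le Cr$.
So $\W(u+\psi_0/\sqrt n,2h)$ is $\W(u,2h)$ plus the independent normal term in \eqref{locT}.
Its standard deviation is at least $(r^3+r/\sqrt n)/C$.
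Another application of Lemma \ref{L4} completes the proof. \qed

\subsection{Proof of Corollary \ref{C1}}
Put $W'=W_c+\nu_n-\E W_0+\tau^2e^{-\tau}rZ_0/\sqrt{2n}$.
By \eqref{locT}, $\dK(T_n,W')\to0$.
By \eqref{nu}, $|\nu_n-\E W_0|\le C/n$.
If $nr^4\to\infty$, then $\|W'-W_c\|_2=o(r^3)$, and \eqref{CW} gives $\dK(W',W_c)\to0$.

Conversely, suppose that $\dK(W',W_c)\to0$ while $nr^4$ is bounded along a subsequence.
Along it, $\liminf\Var W'/\Var W_c>1$.
Standardize both variables by the mean and standard deviation of $W_c$.
The standardized $W'$ is tight, so by \eqref{CW} it is bounded in $L^2$.
By Gaussian hypercontractivity, both standardized sequences are then bounded in $L^4$.
Since their Kolmogorov distance tends to zero, so does the difference of their variances.
This is a contradiction. \qed

\subsection{Proof of Lemma \ref{L1}}
Rotating the sample replaces $\xi$ by $O\xi$ in \eqref{repr}. With $v=v(\xi)$,
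\[
nF_0(\bar\zeta)=1+\frac1n\sum_{i\ne l}\cos(\xi_i-\xi_l)-2e^{-v/2}\sum_i\cos(\xi_i-\bar\xi)+ne^{-v}.
\]
The vector $\Pi O\xi$ is uniform on the sphere of radius $\sqrt{nv}$ in $\mathbf 1^\perp$.
The linear forms $\xi_i-\xi_l$ and $\xi_i-\bar\xi$ have squared norms $2$ and $1-1/n$.
Averaging over $O$ therefore gives $b_n(v)$.
The second formula for $B_n$ holds because $\Pi G\Pi/n$ and $\widehat\Sigma$ have the same nonzero eigenvalues.

The moments of the uniform law on the sphere give
\begin{equation}\label{series}
\Omega_p(x)=\sum_{j\ge0}\frac{(-x/2)^j}{j!\,p(p+2)\cdots(p+2j-2)},\qquad \Omega_p'=-\frac{\Omega_{p+2}}{2p}.
\end{equation}
On $[0,\infty)$ we have $|\Omega_p|\le1$, and so $|\Omega_p''|\le1/(4p^2)$.
Polar coordinates give $e^{-x/(2p)}=\E\Omega_p(x\chi_p^2/p)$.
By Taylor's formula,
\[
|\Omega_p(x)-e^{-x/(2p)}|\le x^2/(4p^3).
\]
Combine this with the formula for $\Omega_p'$.
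The derivatives of order at most $9$ of $\Omega_{n-1}(2nv)$ and of $\Omega_{n-1}((n-1)v)$ then differ from those of $e^{-v}$ and $e^{-v/2}$, respectively, by at most $C(1+v)^2/n$.
The terms of order $n$ in \eqref{bn} cancel, which gives the bound on $b_n^{(j)}$.

Put $\widetilde G=\Pi G\Pi$ and $\varphi(x)=x/(1+x/n)$.
Gaussian integration, as in \cite[Section 4.1]{MN}, gives
\begin{equation}\label{closed}
T_n=\frac1n\sum_{i,l}e^{\widetilde G_{il}-(\widetilde G_{ii}+\widetilde G_{ll})/2}
-2\Big|I_n+\frac{\widetilde G}n\Big|^{-1/2}\sum_ie^{-\varphi(\widetilde G)_{ii}/2}
+n\Big|I_n+\frac{2\widetilde G}n\Big|^{-1/2}.
\end{equation}
In particular,
\[
a_n(v)=1+(n-1)e^{-v}-2nw_n(v)+n(1+2v/n)^{-(n-1)/2}.
\]
Each of the functions $w_n(v)$, $(1+v/n)^{-4}w_n(v)$ and $(1+2v/n)^{-(n-1)/2}$ has the form $e^{-L(1/n,v)}$, where $L\ge0$ is smooth on $[0,1]\times[0,\infty)$ and $L(0,v)=v$.
From $x^{-1}\log(1+xv)=\int_0^v(1+xy)^{-1}dy$ we see that
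\[
|\partial_x^jL(x,v)|\le C(1+v)^{j+1},\qquad |\partial_x^j\partial_vL(x,v)|\le C(1+v)^j\qquad(j\le2).
\]
The three values of $-\partial_xL(0,v)$ are $v+3v^2/4$, $-3v+3v^2/4$ and $v+v^2$.
Taylor's formula in $x$, with second-order remainder, gives the bounds for $a_n$ and $\beta_n$. \qed

\subsection{Proof of Lemma \ref{L2}}
In this proof $n$ is fixed and $G\to\tau I_n$.
Insert $\widetilde G=\widehat\tau\Pi+D$ in \eqref{closed}, and use $D\mathbf 1=0$ and $\tr D=0$.

For $i\ne l$, the exponent in the first sum is $-\widehat\tau+x_{il}$, where $x_{il}=D_{il}-(D_{ii}+D_{ll})/2$. These numbers satisfy
\[
x_{ii}=0,\qquad \sum_{i,l}x_{il}=0,\qquad \sum_{i,l}x_{il}^2=\tr D^2+\frac n2\sum_iD_{ii}^2 .
\]
Up to $O(\|D\|^3)$, the two determinants depend only on $\widehat\tau$ and $\tr D^2$. Also
\[
\varphi(\widetilde G)=\varphi(\widehat\tau)\Pi+(1+\widehat\tau/n)^{-2}D+\tfrac12\varphi''(\widehat\tau)D^2+O(\|D\|^3).
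\]
Thus the terms linear in $D$ vanish.
The coefficient of $\sum_iD_{ii}^2$ is $e^{-\widehat\tau}/4$ in the first term of \eqref{closed}, and $-(1+\widehat\tau/n)^{-4}w_n(\widehat\tau)/4$ in the second.
For some smooth function $\gamma_n$, therefore,
\[
T_n=a_n(\widehat\tau)+\beta_n(\widehat\tau)\frac1n\sum_iD_{ii}^2+\gamma_n(\widehat\tau)\tr D^2+O(\|D\|^3).
\]

Rotation fixes $\widehat\tau$ and replaces $D$ by $ODO^T$.
For $U$ uniform on the unit sphere of $\mathbf 1^\perp$, we have $\E(U^TDU)^2=2\tr D^2/\{(n-1)(n+1)\}$.
Hence
\[
\E_O(ODO^T)_{ii}^2=\frac{2(n-1)}{n^2(n+1)}\tr D^2 .
\]
It follows that $B_n=a_n(\widehat\tau)+O(\|D\|^2)$ and $T_n-B_n=\beta_n(\widehat\tau)\widehat\kappa+O(\|D\|^3)$.
Both $D$ and $\widehat\tau-\tau$ are linear in $G-\tau I_n$, so the first two claims follow.

The same identity shows that $\widehat\kappa$, and hence $S_n$, has rotation average zero.
The law of a Gaussian sample is rotation invariant, which gives the last claim. \qed

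\subsection{Proof of Lemma \ref{L3}}
We may take $M=1$. Recall that $A=G-\tau I_n$.
Let $Z_i$ be independent standard normal variables, independent of $t$ and the data. For $0\le s\le1$ put
\[
\xi_i=\sqrt s\,t(Y_i)+\sqrt{(1-s)\tau}\,Z_i .
\]
Given the data, $\xi\sim N(0,\tau I_n+sA)$.
Given $t$, the pairs $(Y_i,\xi_i)$ are i.i.d.
Let $z^0=\E[\zeta(\xi_1)\mid t]\in\mathcal D$.
It does not depend on $n$, and every moment of $z_4^0=sV+(1-s)\tau$ is bounded in terms of $K$.
Since $P\in\mathcal P_K$,
\begin{equation}\label{mom}
\|\xi_i\|_{80}\le C,\qquad \|\bar\zeta_4\|_{40}\le C,\qquad \big\|\,|\bar\zeta-z^0|\,\big\|_{40}\le Cn^{-1/2}.
\end{equation}
The last bound is the Marcinkiewicz--Zygmund inequality, applied given $t$.

By Gaussian integration by parts, differentiating an expectation under $N(0,\tau I_n+sA)$ in $s$ amounts to applying $\frac12\sum_{i,l}A_{il}\partial_i\partial_l$ to the integrand.
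Taylor's formula in $s$ gives
\[
R_{n,j}^F=\int_0^1\frac{(1-s)^{j-1}}{2^j(j-1)!}\,
\E_{t,Z}\sum_{i_1,\dots,i_{2j}}A_{i_1i_2}\cdots A_{i_{2j-1}i_{2j}}\,
\partial_{i_1}\cdots\partial_{i_{2j}}\{F(\bar\zeta)\}\,ds .
\]
Mixed partial derivatives of $\bar\zeta$ vanish.
By the chain rule, the inner sum therefore equals
\begin{equation}\label{faa}
\sum_\pi n^{-p}\sum A_{i_1i_2}\cdots A_{i_{2j-1}i_{2j}}\,
F^{(p)}(\bar\zeta)\big[\zeta^{(|J|)}(\xi_{i_J}):J\in\pi\big].
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\dots,2j\}$, and $p\le6$ is its number of blocks.
The second sum runs over the index vectors that take a constant value $i_J$ on each block $J$.
There are exactly $n^p$ such vectors, so each $\pi$ contributes an average.

Replace $F^{(p)}(\bar\zeta)$ by its Taylor polynomial of degree two at $z^0$.
Since $\mathcal D$ is convex, the error in one summand of \eqref{faa} is at most
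\[
C\,|A_{i_1i_2}\cdots A_{i_{2j-1}i_{2j}}|\,\prod_{J\in\pi}(1+|\xi_{i_J}|)\;(1+\bar\zeta_4+z_4^0)^7\,|\bar\zeta-z^0|^3 .
\]
Apply \eqref{mom} and H\"older's inequality, noting that $\frac3{40}+\frac6{80}+\frac7{40}+\frac3{40}<\frac12$.
The error has $L^2$ norm at most $C\rho^jn^{-3/2}$.
This bound survives averaging over the indices and integration over $(s,t,Z)$.

In the polynomial part, write each factor $\bar\zeta-z^0$ as $n^{-1}\sum_i\{\zeta(\xi_i)-z^0\}$.
We obtain a bounded number of averages, each over $p'\le8$ free indices.
Split each average according to which indices coincide, and integrate over $(s,t,Z)$.
For a given pattern of coincidences, each factor $A_{il}$ is either always $\|Y_i\|^2-\tau$ or always $\langle Y_i,Y_l\rangle$.
The result is a bounded number of terms of the form
\begin{equation}\label{ust}
n^{-p'}\sum_{i_1,\dots,i_b\ \mathrm{distinct}}\phi(Y_{i_1},\dots,Y_{i_b}),\qquad b\le p'\le8,
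\end{equation}
where $\phi$ does not depend on $n$.

The integrand that defines $\phi$ has $j$ factors from $A$, at most six derivatives of $\zeta$, at most two factors $\zeta(\xi_i)-z^0$, and one derivative of $F$ at $z^0$.
The last factor has bounded moments of every order, and $\frac3{40}+\frac6{80}+\frac2{40}<\frac14$.
Hence $\|\phi\|_4\le C\rho^j$.
We may assume that $\phi$ is symmetric.

Let $n\ge8$; for smaller $n$ the claim follows from the norm bounds alone.
The term \eqref{ust} equals $n^{b-p'}\{1+O(1/n)\}U_n$, where the factor is nonrandom and $U_n$ is the U-statistic with kernel $\phi$.
Hoeffding's decomposition \cite[Chapter 5]{Serfling} gives
\[
U_n=\E\phi+\frac bn\sum_i\phi^{(1)}(Y_i)+\frac{b(b-1)}{n(n-1)}\sum_{i<l}\phi^{(2)}(Y_i,Y_l)+O_2(\|\phi\|_2n^{-3/2}),
\]
where $\phi^{(1)}$ is centred, $\phi^{(2)}$ is canonical, and both have $L^4$ norm at most $4\|\phi\|_4$.
Now multiply \eqref{ust} by $n$.
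If $b=p'$, we obtain an expansion of the required form, with coefficients $\E\phi$, $b\phi^{(1)}$ and $b(b-1)\phi^{(2)}$.
If $b<p'$, we obtain a constant of size at most $C\rho^j$, plus $O_2(\rho^j/\sqrt n)$.
Summing the terms proves the lemma. \qed

\subsection{Proof of Lemma \ref{L4}}
Normalize so that $\sd(u,\psi)=1$, and put $\Lambda=\|u\|_4+\|\psi\|_4\ge1$.
We may assume that $\Lambda^3\le\sqrt n$.
We first show that, for smooth $\varphi$,
\begin{equation}\label{lind}
|\E\varphi(U)-\E\varphi(\W)|\le C(\Lambda^3\|\varphi'''\|_\infty+\|\varphi'\|_\infty)/\sqrt n .
\end{equation}
Conditional expectations on finite partitions of $\mathcal H$ approximate $u$ and $\psi$ in $L^4$, and keep them centred and canonical.
So we may assume that $u(Y_i)=b^TX_i$ and $\psi(Y_i,Y_l)=X_i^TMX_l$, where the $X_i$ are i.i.d.\ centred finite-dimensional vectors with identity covariance.

Replace the $X_i$, one at a time, by standard Gaussian vectors $X_i'$.
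The statistic is affine in the $i$th vector, and its linear part is $n^{-1/2}b^TX_i+n^{-1}\sum_{l\ne i}X_i^TMX_l$.
Given $X_i$, the last sum has independent centred terms.
Also $\E(y^TX_i')^4\le3\E(y^TX_i)^4$ for every $y$.
Hence the linear part has $L^4$ norm at most $C\Lambda/\sqrt n$ at every stage.
The first two moments of $X_i$ and $X_i'$ agree, so each replacement costs at most $C\Lambda^3\|\varphi'''\|_\infty n^{-3/2}$.

With $Z=n^{-1/2}\sum_iX_i'$, the final statistic is
\[
b^TZ+\frac12(Z^TMZ-\tr M)-\frac1{2n}\sum_i(X_i'^TMX_i'-\tr M).
\]
The sum of the first two terms has the law of $\W$, and the third term has $L^2$ norm at most $n^{-1/2}$.
This proves \eqref{lind}.

Apply \eqref{lind} to smoothed indicators of half-lines, with smoothing width $x\le1$.
Together with \eqref{CW} and Chebyshev's inequality, this gives
\[
\dK(U+R,\W)\le C\big(\Lambda^3x^{-3}n^{-1/2}+\sqrt x+\|R\|_2^2y^{-2}+\sqrt y\big)\qquad(y>0).
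\]
Take $x=(\Lambda^3/\sqrt n)^{2/7}$ and optimize over $y$. \qed

\subsection{Proof of Proposition \ref{P1}}
Under $H_0$ we have $\kappa=0$.
By \eqref{main} and \eqref{kap}, $T_n-B_n=O_2(r^3+r^2/\sqrt n)=o_p(1/n)$.
Also $\tr\widehat\Sigma\to\tau_0$ in probability, and
\[
\E\tr\widehat\Sigma^2\le n^{-2}\,\E\tr G^2\le r^2+C/n .
\]
Apply the variance bound of Theorem \ref{T2} to $\widehat\Sigma$.
It gives $\widehat V^{1/2}=O_p(r^3+n^{-3/2})=o_p(1/n)$.

It remains to treat $B_n-\widehat E=\E_Z(b_n-a)(\sum_j\widehat\omega_jZ_j^2)$.
Taylor's formula in $1/p$ gives, uniformly in $j$,
\[
\prod_{i<j}\Big(1+\frac{2i}p\Big)^{-1}=1-\frac{j(j-1)}p+\frac1{p^2}\Big\{\frac{j^2(j-1)^2}2+\frac{j(j-1)(2j-1)}3\Big\}+O\Big(\frac{j^6}{p^3}\Big).
\]
Inserting this in \eqref{series} yields
\[
\Omega_p(pv)=e^{-v/2}\Big\{1-\frac{v^2}{4p}+\frac1{p^2}\Big(\frac{v^2}2-\frac{v^3}3+\frac{v^4}{32}\Big)\Big\}+O(e^v/p^3).
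\]
Up to $O(e^{Cv}/n^2)$, the second and third terms of \eqref{bn} are therefore
\begin{gather*}
e^{-v}\Big\{n-1-v-v^2+\frac1n\Big(\frac{v^2}2-\frac{5v^3}3+\frac{v^4}2\Big)\Big\},\\
e^{-v}\Big\{-2n+\frac{v^2}2-\frac1n\Big(\frac{v^2}2-\frac{2v^3}3+\frac{v^4}{16}\Big)\Big\}.
\end{gather*}
Hence
\[
n\{b_n(v)-a(v)\}=\tfrac1{16}v^3(7v-16)e^{-v}+O(e^{Cv}/n).
\]
Given the data, $\sum_j\widehat\omega_jZ_j^2$ has mean $\tr\widehat\Sigma\to\tau_0$ and variance $2\tr\widehat\Sigma^2\to0$, in probability.
With probability tending to one, its exponential moment of order $C$ equals $|I-2C\widehat\Sigma|^{-1/2}$ and is bounded.
This gives the limit of $n(T_n-\widehat E)$.

By Chebyshev's inequality, the critical value is $\widehat E+O(\widehat V^{1/2})$.
The statement about the size follows. \qed

\subsection{Proof of Proposition \ref{P2}}
(i) A block satisfies the assumptions of Theorem \ref{T2}, with sample size $m$ and parameter $c'=c\sqrt{m/n}\to0$.
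By \eqref{Wc}, $\|W_{c'}-W_0\|_2\le Cc'r^3$.
So \eqref{locS} and \eqref{CW} give $\dK(S_m,W_0-\E W_0)\to0$ uniformly.
The blocks are independent and their number tends to infinity.
For each fixed small $x>0$, the event
\[
q_{\alpha+x}\le\widehat q+\E W_0\le q_{\alpha-x}
\]
therefore has probability tending to one uniformly.

Write $W_0=\sum_j\lambda_jZ_j^2$.
Its squared gradient $4\sum_j\lambda_j^2Z_j^2$ has $L^2$ norm at most $Cr^6$.
Apply the Gaussian Poincar\'e inequality to $W_0$ truncated to $[q_{\alpha+x},q_{\alpha-x}]$, and then the Cauchy--Schwarz inequality. We get
\[
(\alpha-x)(1-\alpha-x)(q_{\alpha-x}-q_{\alpha+x})^2\le Cr^6\sqrt x .
\]
By \eqref{CW}, the probability that $W_c$ lies in this interval tends to zero with $x$, uniformly.
Now \eqref{locS} gives (i).

(ii) We may assume that $n\Delta^2\ge\rho^3$.
For $p\in\{m,n\}$, Theorem \ref{T1}(i) gives
\[
\E(S_p-p\Delta^2)^2\le C(\rho^6+p\Delta^2\rho^3)\le Cn\Delta^2\rho^3 .
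\]
Since $m\le n/4$, both $\PP(S_n\le n\Delta^2/2)$ and $\PP(S_m>n\Delta^2/2)$ are at most $C\rho^3/(n\Delta^2)$.
If $\widehat q>n\Delta^2/2$, then at least a fraction $\alpha$ of the block statistics exceed $n\Delta^2/2$.
Markov's inequality completes the proof. \qed

\subsection{Proof of Proposition \ref{P3}}
Here $\rho\asymp d^{-1/2}$, $\kappa=\gamma_4\tau^2/d$ and $\Var\|Y_1\|^2=(2+\gamma_4)\tau^2/d$.
Let $u$ be the characteristic function of one scaled coordinate, and let $w(x)=e^{-\tau x^2/(2d)}$.
Regard both as elements of the complex space $L^2(N(0,1))$.
Then $\Delta^2=\|u^{\otimes d}-w^{\otimes d}\|^2$, and
\[
u(x)-w(x)=-\frac{\ii\gamma_3}6\Big(\frac\tau d\Big)^{3/2}x^3+\frac{\gamma_4}{24}\Big(\frac\tau d\Big)^2x^4+O(d^{-5/2}|x|^5).
\]
Write $u=(1+p)w+y$ with $y\perp w$.
The imaginary part of $u$ is odd, so $p$ is real. We find
\[
p=\frac{\gamma_4\tau^2}{8d^2}+o(d^{-2}),\qquad \|y\|^2=\frac{5\gamma_3^2\tau^3}{12d^3}+o(d^{-3}),\qquad \|w\|^{2d}\to e^{-\tau}.
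\]
Consequently,
\begin{align*}
\Delta^2&=\|w\|^{2d}\Big[\big\{(1+p)^2+\|y\|^2/\|w\|^2\big\}^d-2(1+p)^d+1\Big]\\
&=\frac{\tau^3e^{-\tau}}{d^2}\Big(\frac5{12}\gamma_3^2+\frac\tau{64}\gamma_4^2\Big)+o(d^{-2}).
\end{align*}
Under the assumptions of (ii), $n\Delta^2/\rho^3\asymp n/\sqrt d\to\infty$, and Proposition \ref{P2}(ii) applies.

Under the assumptions of (i), Theorem \ref{T1}(i) gives $S_n-n\Delta^2=O_p(d^{-5/4})$.
The remainder in \eqref{raw} is $O_p(d^{-3/2})$.
Apply Lyapunov's theorem to $\sum_i\psi_0(Y_i)$.
It shows that $\sqrt{2c}\,d\,(T_n-\nu_n)/(\tau^3e^{-\tau})$ is asymptotically normal, with variance $1+\gamma_4/2$ and mean
\[
\sqrt{2c}\,\Big\{c\Big(\frac5{12}\gamma_3^2+\frac\tau{64}\gamma_4^2\Big)+\frac3{16}(4-\tau)\gamma_4\Big\}.
\]
Under $N(0,I_d)$ the constant $\nu_n$ is the same, and the limit is standard normal.
This gives \eqref{power}. \qed

\end{document}
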